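# Online Matrix Prediction at the Empirical Rademacher Complexity for Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

No data-dependent regret guarantee in online supervised learning can be smaller than the empirical Rademacher complexity. Foster, Rakhlin and Sridharan (2017) asked when this quantity can be attained up to a factor, what the best factor is, and when the strategy can be efficient. We address all three questions for linear predictors on $m\times n$ matrices, $m\le n$, bounded in an arbitrary unitarily invariant norm. The answer is governed by the constant $h$ in Hardy's inequality for that norm. Every strategy loses a factor $\Omega(\sqrt h)$, and a deterministic polynomial-time algorithm loses only $O(\sqrt{h+\log\log 4m})$. The second term is necessary for some norms. We remove it for all Schatten balls and all dual Ky Fan balls. In particular, the best factor for the Schatten-$q$ ball is $\Theta(\sqrt{\min\{p,\log 2m\}})$, where $1/p+1/q=1$. The main tool is an online splitting of a matrix stream into layers of bounded variance, whose ranks are controlled by the expected singular values of the Rademacher sum.

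## 1 Introduction

Many prediction problems have matrix-valued parameters, with a constraint on their singular values. Examples include collaborative filtering (Hazan et al., 2012) and multi-task learning (Kakade et al., 2012). In the statistical setting, the difficulty of such a problem is measured by the empirical Rademacher complexity of the data. Foster et al. (2017) showed that this quantity also lower bounds every data-dependent regret guarantee. They asked when a strategy can ensure

$$\text{regret}\ \le\ D\cdot\text{empirical Rademacher complexity}$$

on every sequence, what the best $D$ is, and when the strategy can be computed efficiently.

For matrix classes the known answers are partial. The general method of Foster et al. (2017) requires a Burkholder function, and they point out that they know of no efficient one for the Schatten norms. Efficient methods based on one covariance matrix can be far from the target. For example, take the $2m$ instances $e_1e_i^\top$ and $e_ie_1^\top$, $i\in[m]$. Every signed sum has nuclear norm at most $2\sqrt m$, but the square roots of both covariance matrices have trace at least $m$. This leaves the following problem: *for a given constraint on singular values, how close to the Rademacher complexity can a learner get, and can it get there efficiently?*

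We show that one parameter nearly determines the answer. Let $h$ be the largest factor by which the norm can grow when the singular values $u_1\ge u_2\ge\cdots$ are replaced by their running averages $(u_1+\dots+u_k)/k$. Our contributions are as follows, and Table 1 compares them with earlier bounds.

1. We split any matrix stream online into layers with bounded row and column variance. The ranks of the layers are controlled by the Rademacher sum in all unitarily invariant norms at once (Theorem 1).
2. We give an efficient algorithm with $D=O(\sqrt{h+\log\log 4m})$ for every such norm (Theorem 2), and with $D=O(\sqrt p)$ for the Schatten-$q$ ball (Theorem 3). It needs neither the horizon nor a bound on the instances, and its regret has no additive term.
3. We prove that $D\ge\sqrt h/12$ for every norm, and that some norms with $h\le4$ require $D=\Omega(\sqrt{\log\log m})$ (Theorem 4).

**Table 1.** The factor $D$. Here $1/p+1/q=1$, and additive terms in earlier bounds are omitted.

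| Comparator class | Earlier bound | Efficient? | This work (efficient) |
|---|---|---|---|
| Schatten-$q$ ball, $1<q<\infty$ | $O(\max\{p,q\}^2)$ (Foster et al., 2017) | no | $\Theta(\sqrt{\min\{p,\log2m\}})$ |
| Spectral-norm ball | $O(\log^2n)$ (Foster et al., 2017) | no | $\Theta(1)$ |
| Nuclear-norm ball | $O(\sqrt{\log(m+n)})$ (Foster et al., 2018) | yes | $\Theta(\sqrt{\log2m})$ |
| Spectral norm $\le1$, nuclear norm $\le k$ | – | – | $\Theta(\sqrt{\log(2m/k)})$ |
| Any unitarily invariant ball | – | – | $\Omega(\sqrt h)$ and $O(\sqrt{h+\log\log4m})$ |

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 constructs the layers. Section 5 gives the learner and the upper and lower bounds. All proofs are in Section 6, and Section 7 lists the remaining questions.

## 2 Related Work

Three lines of work bear on our results.

### 2.1 Regret Bounds by Rademacher Complexity

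Adaptive gradient methods attain the empirical Rademacher complexity on the Euclidean ball and on the cube (McMahan and Streeter, 2010; Duchi et al., 2011). For a general norm, Foster et al. (2017) bound $D$ by the unconditional martingale difference (UMD) constant of the space, up to an additive term logarithmic in the horizon. The sharper UMD estimate of Randrianantoanina (2002) improves their first two entries in Table 1 to $O(\max\{p,q\})$ and $O(\log n)$. These bounds are still non-constructive, and our results show that they are not tight.

The problem is closely tied to one-sided decoupling inequalities (Garling, 1990). Cox and Geiss (2018) study the dyadic decoupling constant of $\ell_\infty^m$, which corresponds to the diagonal case of the nuclear-norm ball. Our lower bounds embed the classical binary-tree example for that space into other norms.

### 2.2 Adaptive Methods with Matrix Structure

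Shampoo (Gupta et al., 2018) and its one-sided variants (Xie et al., 2025; An et al., 2025) adapt to the row or column covariance of the gradients. Jiang et al. (2026) obtain the one-sided guarantee on the spectral-norm ball without quadratic projections. These methods solve online linear optimization, where the learner commits to a matrix before seeing the instance. The example in Section 1 shows that their bounds can exceed the Rademacher complexity by a factor of order $\sqrt m$.

For the nuclear-norm ball, Foster et al. (2018) give an efficient predictor based on the trace exponential. We run a version of their potential on each layer. It is modified as in Minsker (2017), so that it depends on the rank of the layer and not on the dimension.

### 2.3 Subspace Tracking and Noncommutative Inequalities

Deterministic covariance sketches separate heavy directions from a spectrally small remainder (Ghashami et al., 2016). The online PCA algorithms of Boutsidis et al. (2015) and Karnin and Liberty (2015) remove a direction once its residual variance reaches a threshold. Our filter is a two-sided relative of these algorithms, and also resembles the projections of Cuculescu (1971).

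Taking differences across dyadic thresholds is the usual route to atomic decompositions; see Chen et al. (2020) for noncommutative martingales. Cadilhac (2019) proves Khintchine inequalities in interpolation spaces using decompositions that depend on the entire sequence. We need a decomposition that is computed online and controlled on each individual sequence.

## 3 Preliminaries

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $m\le n$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The vector $\sigma(X)\in\mathbb R^m$ lists the singular values in nonincreasing order. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)$. A vector is *sorted* if it is nonnegative and nonincreasing. The vector $\mathbf 1_k\in\mathbb R^m$ has $k$ ones followed by zeros. The dilation

$$\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$$

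has $\sigma(X)$ as its $m$ largest eigenvalues, and $\mathcal D(X)^2=\operatorname{diag}(XX^\top,X^\top X)$. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

A *symmetric gauge* $\varphi$ is a norm on $\mathbb R^m$ that is invariant under permutations and sign changes. We denote its dual by $\psi$. The unitarily invariant norms are exactly the norms $\|X\|_\varphi=\varphi(\sigma(X))$, and $\|\cdot\|_\psi$ is dual to $\|\cdot\|_\varphi$. Gauges are monotone in the absolute values of the entries. For sorted vectors, write $u\prec_wv$ if $\sum_{i\le k}u_i\le\sum_{i\le k}v_i$ for all $k$. This implies $\varphi(u)\le\varphi(v)$ for every gauge (Bhatia, 1997, Chapter IV).

**Protocol.** We use the protocol of Foster et al. (2017). In round $t$ the learner sees $X_t$, predicts any $\hat y_t\in\mathbb R$, and then receives a loss $\ell_t:\mathbb R\to\mathbb R$.

**Assumption 1.** Each $\ell_t$ is convex and $1$-Lipschitz.

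With independent uniform signs $\varepsilon_t$, put $S=\sum_{t\le T}\varepsilon_tX_t$ and

$$R_\varphi(T)=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{\|U\|_\varphi\le1}\sum_{t=1}^T\ell_t(\langle U,X_t\rangle),\qquad \operatorname{Rad}_\varphi(T)=\mathbb E\|S\|_\psi .$$

Let $D(\varphi)$ be the infimum of all $D$ for which some strategy, possibly randomized, has expected regret at most $D\operatorname{Rad}_\varphi(T)$ on every sequence. We assume $X_1\ne0$, since predicting $0$ on a zero instance adds no regret.

**The Hardy constant.** Let $(Hu)_k=\frac1k\sum_{i\le k}u_i$ and

$$h=\max\{\varphi(Hu):u\text{ sorted},\ \varphi(u)\le1\}.$$

For sorted $u$ we have $u\le Hu$ and $Hu\prec_w(1+\ln m)u$. Hence $1\le h\le1+\ln m$.

**The noncommutative Khintchine inequality.** We use the following form.

**Lemma 1** (Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007). *Any matrices $G_1,\dots,G_T$ can be written as $G_t=A_t+B_t$ with*

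$$\operatorname{tr}\Big(\sum_tA_tA_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_tB_t^\top B_t\Big)^{1/2}\le2\,\mathbb E\Big\|\sum_t\varepsilon_tG_t\Big\|_* .$$

Haagerup and Musat prove this with constant $\sqrt3$ for complex square matrices. Padding with zeros and taking real parts gives the statement above.

## 4 Splitting a Matrix Stream into Layers

The construction in this section uses only the instances. It does not depend on the losses or on $\varphi$.

### 4.1 The Filter at One Scale

Fix a scale $s>0$. We give every left and right direction a variance budget of $s^2$, and let $\Omega$ and $\Omega'$ record what remains. An instance passes through the directions that still have budget. When a direction is exhausted, it is closed permanently and the rest of the instance is processed without it.

> **Algorithm 1: Filter at scale $s$**
>
> 1. Initialize $\Omega=s^2I_m$ and $\Omega'=s^2I_n$.
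> 2. For $t=1,2,\dots$, receive $X_t$ and set $c=1$, $V_t=0$. While $c>0$:
>    - let $P,Q$ be the orthogonal projections onto the ranges of $\Omega,\Omega'$, and set $Y=PX_tQ$;
>    - let $\alpha$ be the largest number in $[0,c]$ with $\alpha YY^\top\preceq\Omega$ and $\alpha Y^\top Y\preceq\Omega'$;
>    - update $\Omega\leftarrow\Omega-\alpha YY^\top$, $\ \Omega'\leftarrow\Omega'-\alpha Y^\top Y$, $\ V_t\leftarrow V_t+\alpha Y$, $\ c\leftarrow c-\alpha$.
> 3. At the end of round $t$, output $V_t$ and $d_t=\dim\ker\Omega+\dim\ker\Omega'$.

Closing a direction on one side slows the spending on the other side. In the example of Section 1, the filter outputs zero as soon as $e_1$ is closed on both sides. Thresholding the two covariance matrices separately would instead close every direction at scales $s\le1$.

### 4.2 Combining the Scales

Let $V_{j,t}$ and $d_{j,t}$ be the outputs at scale $2^j$, $j\in\mathbb Z$, and put $F_t=(\sum_{\tau\le t}\|X_\tau\|_F^2)^{1/2}$. Call $j$ *live* at time $t$ if $2^j>F_t/m^2$. Define

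$$(\tilde V_{j,t},\ \kappa_{j,t})=\begin{cases}(V_{j,t},\ \min\{m,\ d_{j,t}+d_{j+1,t}\})&\text{if $j$ is live,}\\(0,\ m)&\text{otherwise,}\end{cases}$$

with $\kappa_{j,0}=0$. Each $\kappa_{j,t}$ is nondecreasing in $t$. The *layers* and their *profile* are

$$L_{j,t}=\tilde V_{j+1,t}-\tilde V_{j,t},\qquad \mu=\sum_{j\in\mathbb Z}2^j\,\mathbf 1_{\kappa_{j,T}} .$$

**Theorem 1.** *Let $b_j=3\cdot2^j$. The following hold for every sequence of instances.*

*(a) $X_t=\sum_jL_{j,t}$, and $L_{j,t}=0$ unless $F_t/(2m^2)<2^j\le F_t$.*

*(b) $\sum_t\mathcal D(L_{j,t})^2\preceq b_j^2I$.*

*(c) Every linear combination of $L_{j,1},\dots,L_{j,t}$ has rank at most $\kappa_{j,t}$, and $\sum_{\tau\le t}\|L_{j,\tau}\|_F^2\le b_j^2\kappa_{j,t}$.*

*(d) $\mu\prec_w3000\,\mathbb E\sigma(S)$. Consequently, $\psi(\mu)\le3000\operatorname{Rad}_\varphi(T)$ for every gauge $\varphi$.*

**Remark 1.** Parts (b) and (c) say that layer $j$ behaves like a matrix with at most $\kappa_{j,T}$ singular values of order $2^j$. Part (d) says that these contributions add up to no more than a constant times the singular values of the Rademacher sum. This holds although the filters never reopen a direction. We have not optimized the constant.

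## 5 Efficient Prediction for Unitarily Invariant Norms

We now turn the layers into predictions, and then show that the resulting factors cannot be substantially improved.

### 5.1 Upper Bounds

Each layer has its own potential, built from $f(x)=e^x-1-x$. The prediction is a weighted sum of their finite differences. The weights $w_{j,t}>0$ may depend on $X_1,\dots,X_t$ and must be nonincreasing in $t$.

> **Algorithm 2: Layered forecaster**
>
> 1. Input $\lambda>0$ and a rule for the weights. Initialize $\Theta_{j,0}=0$ for all $j$.
> 2. For $t=1,2,\dots$:
>    - receive $X_t$, compute its layers, and set $M_j=(\lambda/b_j)\,\mathcal D(L_{j,t})$;
>    - compute $W_j^\pm=\operatorname{tr}f(\Theta_{j,t-1}\pm M_j-M_j^2/2)$;
>    - predict $\hat y_t=-\sum_j\frac{b_jw_{j,t}}{2\lambda}(W_j^+-W_j^-)$;
>    - take $g_t\in\partial\ell_t(\hat y_t)$ and set $\Theta_{j,t}=\Theta_{j,t-1}+g_tM_j-M_j^2/2$.

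Only the $O(\log2m)$ nonzero layers need to be processed in a round.

**Theorem 2.** *Let $\varphi$ be any symmetric gauge, and put $\eta_k=1/\varphi(\mathbf 1_k)$ and $\zeta=\varphi(\eta)$. Then $1\le\zeta\le\log_2(2m)$. Under Assumption 1, Algorithm 2 with $\lambda=\sqrt{h+\ln2\zeta}$ and $w_{j,t}=\eta_{\max\{\kappa_{j,t},1\}}/\zeta$ satisfies, for every $T$,*

$$R_\varphi(T)\le O\big(\sqrt{h+\ln2\zeta}\big)\operatorname{Rad}_\varphi(T)\le O\big(\sqrt{h+\log\log4m}\big)\operatorname{Rad}_\varphi(T).$$

For Schatten norms, weights that follow the observed profile remove the dimension entirely.

**Theorem 3.** *Let $\varphi$ be the $\ell_q$ norm, where $1<q<\infty$ and $1/p+1/q=1$. Put $N_t=(\sum_j2^{jp}\kappa_{j,t})^{1/p}$. Under Assumption 1, Algorithm 2 with $\lambda=\sqrt p$ and $w_{j,t}=\frac1p(2^j/N_t)^{p-1}$ satisfies, for every $T$,*

$$R_\varphi(T)\le O(\sqrt p)\operatorname{Rad}_\varphi(T).$$

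**Remark 2.** We work in exact arithmetic and charge $O(n^3)$ for an eigendecomposition. The algorithm stores $O(n^2\log2m)$ numbers. Its total time is

$$O\big(n^3\,[\,T\log2m+m\log(2mF_T/F_1)\,]\big),$$

and no round takes more than $O(mn^3\log2m)$. The parameters in Theorem 2 can be set with $O(m^2)$ evaluations of $\varphi$. Appendix A gives the details.

### 5.2 Lower Bounds

**Theorem 4.** *(a) Every symmetric gauge satisfies $D(\varphi)\ge\sqrt h/12$.*

*(b) For every $m\ge3$ there is a gauge with $h\le4$ and $D(\varphi)\ge\frac19\sqrt{\lfloor\log_2\log_2(m+1)\rfloor}$.*

*Both bounds hold already for diagonal instances and the absolute loss.*

**Remark 3.** Theorems 2 and 4 determine $D(\varphi)$ up to a constant whenever $h\ge\ln2\zeta$, and up to $O(\sqrt{\log\log4m})$ in all cases. By part (b), no upper bound in terms of $h$ alone holds for all norms.

### 5.3 Application to Standard Classes

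**Corollary 1.** *(a) For the Schatten-$q$ ball, $1\le q\le\infty$, we have $D(\varphi)=\Theta(\sqrt{\min\{p,\log2m\}})$.*

*(b) Suppose the ball is $\{U:\sigma(U)\prec_w\omega\}$ for a sorted $\omega\ne0$. Then $D(\varphi)=\Theta(\sqrt h)$. In particular, the dual Ky Fan ball $\{\|U\|_{\rm op}\le1,\ \|U\|_*\le k\}$, $k\in[m]$, has $D(\varphi)=\Theta(\sqrt{\log(2m/k)})$.*

*(c) A single run of Algorithm 2 satisfies $R_\varphi(T)\le O(\sqrt{\log2m})\operatorname{Rad}_\varphi(T)$ simultaneously for all gauges with $\varphi(\mathbf 1_1)=1$.*

## 6 Analysis

We prove the results in the order stated.

### 6.1 Proof of Theorem 1

We begin with three lemmas about one filter, run at scale $s$ on $X_1,\dots,X_T$. Number all passes through the while loop by $r$, and let $P_r,Q_r,Y_r,\alpha_r$ be their values in pass $r$. For a sequence $(G_t)$ indexed by rounds, $G_{(r)}$ denotes the term of the round containing pass $r$. Let $P,Q$ be the projections onto the ranges of the final $\Omega,\Omega'$, and let $d^L,d^R$ be the dimensions of their kernels. For a sequence indexed by passes, define the norm

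$$[\![G_r]\!]=\Big(\sum_r\alpha_r\|G_r\|_F^2\Big)^{1/2}.$$

**Lemma 2.** *The ranges of $P_r$ and $Q_r$ decrease with $r$, and every pass ends its round or enlarges one of the two kernels. Moreover,*

$$\sum_r\alpha_rY_rY_r^\top\preceq s^2I,\qquad\sum_r\alpha_rY_r^\top Y_r\preceq s^2I,\tag{1}$$

$$[\![(I-P)Y_r]\!]^2=s^2d^L,\qquad[\![Y_r(I-Q)]\!]^2=s^2d^R .\tag{2}$$

*Finally, $d^L,d^R\le m$, $\ \sum_t\mathcal D(V_t)^2\preceq s^2I$, and $PV_tQ=PX_tQ$ for all $t\le T$.*

*Proof.* The matrices $\Omega,\Omega'$ are positive semidefinite and decrease, so their ranges decrease. The columns of $Y$ lie in the range of $\Omega$, and its rows lie in the range of $\Omega'$. Using pseudoinverses, we therefore have

$$\alpha=\min\{c,\ \|\Omega^{-1/2}Y\|_{\rm op}^{-2},\ \|Y\Omega'^{-1/2}\|_{\rm op}^{-2}\}>0 .$$

If $\alpha<c$, the update lowers the rank of $\Omega$ or of $\Omega'$.

The two sums in (1) equal $s^2I-\Omega$ and $s^2I-\Omega'$ at the end of the run. This gives (1) and (2). Both quantities in (2) are at most $[\![Y_r]\!]^2\le ms^2$, so $d^L,d^R\le m$.

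Within a round the $\alpha_r$ sum to one, so $V_t$ is a convex combination of the $Y_r$ of that round. The bound on $\sum_t\mathcal D(V_t)^2$ now follows from (1) by convexity. The last claim follows from $PY_rQ=PX_{(r)}Q$. ∎

The next lemma compares the filter with any decomposition chosen in hindsight. Its logarithmic dependence on $A_t$ and $B_t$ is what allows us to sum over scales.

**Lemma 3.** *Suppose $X_t=A_t+B_t+Z_t$ and $\sum_t\mathcal D(Z_t)^2\preceq(s/4)^2I$. Let $K=\sum_tA_tA_t^\top$ and $K'=\sum_tB_t^\top B_t$. Then*

$$d^L+d^R\le73\,\big[\ln\det(I+K/s^2)+\ln\det(I+K'/s^2)\big].$$

*Proof.* Rescale so that $s=1$, and call the two log-determinants $a$ and $a'$. Define

$$\Gamma_r=P_r(I+P_rKP_r)^{-1}P_r,\qquad\Gamma_r'=Q_r(I+Q_rK'Q_r)^{-1}Q_r,$$

and define $\Gamma$ in the same way from $P$. Then $0\preceq\Gamma_r\preceq P_r$, and

$$z^\top\Gamma_rz=\max_{v\in\operatorname{range}P_r}\{2v^\top z-v^\top(I+K)v\}.$$

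Since the ranges decrease, this formula gives

$$\Gamma\preceq\Gamma_r\preceq(I+K)^{-1}.\tag{3}$$

*Step 1: a potential bound.* Let $\Phi(\Omega)=\ln\det(I+K^{1/2}\Omega K^{1/2})$. This function is concave, equals $a$ initially, and stays nonnegative. At the start of pass $r$ we have $\Omega\preceq P_r$. By concavity, the pass lowers $\Phi$ by at least

$$\alpha_r\operatorname{tr}\big[Y_r^\top K^{1/2}(I+K^{1/2}\Omega K^{1/2})^{-1}K^{1/2}Y_r\big]\ \ge\ \alpha_r\operatorname{tr}\big[Y_r^\top C(I+C^\top C)^{-1}C^\top Y_r\big],$$

where $C=P_rK^{1/2}$ and we used $Y_r=P_rY_r$. Now

$$C(I+C^\top C)^{-1}C^\top=I-(I+P_rKP_r)^{-1}=P_r-\Gamma_r .$$

This matrix lies between $0$ and $I$, so it dominates its square. Summing over passes, and arguing in the same way on the right, we get

$$[\![(P_r-\Gamma_r)Y_r]\!]\le\sqrt a,\qquad[\![Y_r(Q_r-\Gamma_r')]\!]\le\sqrt{a'} .\tag{4}$$

*Step 2: removing $A$ and $B$.* By (3) and $\Gamma_r^2\preceq\Gamma_r$,

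$$[\![\Gamma_rA_{(r)}]\!]^2\le\operatorname{tr}[(I+K)^{-1}K]\le a,$$

where we used $x/(1+x)\le\ln(1+x)$. Likewise $[\![B_{(r)}\Gamma'_r]\!]^2\le a'$. Since $\Gamma_rY_r\Gamma_r'=\Gamma_rX_{(r)}\Gamma_r'$, we have the identity

$$Y_r-\Gamma_rZ_{(r)}\Gamma_r'=(P_r-\Gamma_r)Y_r+\Gamma_rY_r(Q_r-\Gamma_r')+\Gamma_r(A_{(r)}+B_{(r)})\Gamma_r' .$$

All $\Gamma_r,\Gamma_r'$ are contractions. Together with (4), this yields

$$[\![Y_r-\Gamma_rZ_{(r)}\Gamma_r']\!]\le2\sqrt a+2\sqrt{a'} .\tag{5}$$

*Step 3: the contribution of $Z$.* The projections $I-P$ and $P_r$ commute. Writing $\Gamma_r=P_r-(P_r-\Gamma_r)$ therefore gives

$$[\![(I-P)\Gamma_rZ_{(r)}\Gamma_r']\!]\le[\![(I-P)Z_{(r)}]\!]+[\![(P_r-\Gamma_r)Z_{(r)}]\!].$$

The first term is at most $\sqrt{d^L}/4$. For the second, (3) gives $(P_r-\Gamma_r)^2\preceq I-\Gamma$, and

$$\operatorname{tr}(I-\Gamma)=d^L+\operatorname{tr}(P-\Gamma)\le d^L+\ln\det(I+PKP)\le d^L+a .$$

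So the second term is at most $(\sqrt{d^L}+\sqrt a)/4$.

Combining these bounds with (2) and (5), we obtain

$$\sqrt{d^L}\le\tfrac12\sqrt{d^L}+\tfrac94\sqrt a+2\sqrt{a'} .$$

By Cauchy–Schwarz, $d^L\le(4.5^2+4^2)(a+a')=36.25\,(a+a')$. The same bound holds for $d^R$ by symmetry. ∎

A suitable decomposition comes from the filter itself, run at an auxiliary scale. Write $\rho_k=\mathbb E\|S\|_{(k)}$. Note that $\rho_k>0$ and that $\rho_k/k$ is nonincreasing for $k\in[m]$.

**Lemma 4.** *For each $k\in[m]$ there is a decomposition $X_t=A_t+B_t+Z_t$ such that, with $K,K'$ as above,*

$$\operatorname{tr}K^{1/2}+\operatorname{tr}K'^{1/2}\le4\rho_k,\qquad\sum_t\mathcal D(Z_t)^2\preceq(5\rho_k/k)^2I .$$

*Proof.* Run the filter at scale $s=5\rho_k/k$, and let $\nu=\max\{d^L,d^R\}$. Set $Z_t=PX_tQ$. Since $Z_{(r)}=PY_rQ$, the bound on $Z$ follows from (1). If $\nu=0$, take $A_t=B_t=0$.

Otherwise let $\Pi(G)=G-PGQ$, an orthogonal projection on matrices. We have

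$$\|\Pi(S)\|_*\le\|(I-P)S\|_*+\|PS(I-Q)\|_*\le2\|S\|_{(\nu)} .$$

Lemma 1 thus gives $\Pi(X_t)=A_t+B_t$ with $\operatorname{tr}K^{1/2}+\operatorname{tr}K'^{1/2}\le4\rho_\nu$. It remains to show that $\nu\le k$.

The map $G\mapsto P_rGQ_r-PGQ$ is an orthogonal projection, and it sends $X_{(r)}$ to $\Pi(Y_r)$. Hence

$$\|\Pi(Y_r)\|_F^2=\langle X_{(r)},\Pi(Y_r)\rangle=\langle A_{(r)}+B_{(r)},Y_r\rangle .$$

Also $(I-P)\Pi(Y_r)=(I-P)Y_r$ and $\Pi(Y_r)(I-Q)=Y_r(I-Q)$. By (2),

$$\nu s^2\le[\![\Pi(Y_r)]\!]^2=\sum_r\alpha_r\langle A_{(r)}+B_{(r)},Y_r\rangle\le s\,(\operatorname{tr}K^{1/2}+\operatorname{tr}K'^{1/2})\le4s\rho_\nu .$$

For the second inequality, concatenate the matrices $\sqrt{\alpha_r}A_{(r)}$ horizontally. The result has nuclear norm $\operatorname{tr}K^{1/2}$, while the same concatenation of the $\sqrt{\alpha_r}Y_r$ has spectral norm at most $s$ by (1). For $B$, concatenate vertically.

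If $\nu\ge k$, the display gives $s\le4\rho_\nu/\nu\le4\rho_k/k$, which contradicts the choice of $s$. ∎

We now prove the four parts of the theorem.

**(a)** If $2^j>F_t$, no direction at scale $2^j$ is closed by time $t$, so $\tilde V_{j,t}=X_t$. If $2^j\le F_t/m^2$, then $\tilde V_{j,t}=0$. The sum of the layers telescopes.

**(b)** By Lemma 2, the horizontal concatenation of the matrices $\mathcal D(\tilde V_{j,t})$ over $t$ has spectral norm at most $2^j$. The triangle inequality bounds the concatenation of the $\mathcal D(L_{j,t})$ by $2^{j+1}+2^j=b_j$.

**(c)** If $\kappa_{j,t}=m$, the rank bound is trivial and the Frobenius bound follows from (b). Otherwise $j$ and $j+1$ are live up to time $t$. Let $\bar P$ project onto the intersection of the left ranges of these two filters at time $t$, and define $\bar Q$ from the right ranges. Then

$$\operatorname{rank}(I-\bar P)+\operatorname{rank}(I-\bar Q)\le d_{j,t}+d_{j+1,t}=\kappa_{j,t}.$$

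By Lemma 2, $\bar PL_{j,\tau}\bar Q=0$ for all $\tau\le t$. Therefore

$$L_{j,\tau}=(I-\bar P)L_{j,\tau}+\bar PL_{j,\tau}(I-\bar Q),$$

which gives the rank bound. The two summands are orthogonal, so (b) gives the Frobenius bound.

**(d)** Fix $k$, write $d_j=d_{j,T}$, and take the decomposition of Lemma 4. Lemma 3 applies at every scale $2^j\ge s_0:=20\rho_k/k$. For $x\ge0$,

$$\sum_j2^j\ln(1+x^2/4^j)\le2\int_0^\infty\ln(1+x^2/s^2)\,ds=2\pi x .$$

Applying this to the eigenvalues of $K^{1/2}$ and $K'^{1/2}$ gives

$$\sum_j2^j\min\{d_j,k\}\le2s_0k+73\cdot2\pi\cdot4\rho_k\le1900\rho_k .$$

The live scales thus contribute at most $\frac32\cdot1900\rho_k$ to

$$\sum_{i\le k}\mu_i=\sum_j2^j\min\{\kappa_{j,T},k\}.$$

The other scales contribute at most $2F_T/m$. Apply Lemma 1 to $(X_t)$ and use $(\operatorname{tr}G)^{1/2}\le\operatorname{tr}G^{1/2}$ for $G\succeq0$. This gives $F_T\le2\,\mathbb E\|S\|_*\le2m\rho_k$, so those scales contribute at most $4\rho_k$. The total is below $3000\rho_k$, which proves the majorization. Finally, $\psi(\mathbb E\sigma(S))\le\mathbb E\|S\|_\psi$ by Jensen's inequality. ∎

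### 6.2 Proof of Theorem 2

We need a standard consequence of Lieb's concavity theorem.

**Lemma 5** (Tropp, 2012, Corollary 3.3). *For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $G$,*

$$\mathbb E\operatorname{tr}\exp(A+G)\le\operatorname{tr}\exp(A+\ln\mathbb Ee^G).$$

The next bound holds for every admissible choice of weights.

**Lemma 6.** *Under Assumption 1, for every matrix $U$ with $u=\sigma(U)$, Algorithm 2 satisfies*

$$\sum_t\ell_t(\hat y_t)-\sum_t\ell_t(\langle U,X_t\rangle)\le3\lambda\Lambda_1+\frac{3\lambda}2\langle\mu,u\rangle+\frac3\lambda\Lambda_2,$$

*where*

$$\Lambda_1=\sum_j\sum_t2^jw_{j,t}(\kappa_{j,t}-\kappa_{j,t-1}),\qquad\Lambda_2=\sum_j2^j\sum_{i\le\kappa_{j,T}}u_i\ln\Big(1+\frac{u_i}{w_{j,T}}\Big).$$

*Proof.* Let $\hat y_{j,t}$ be the $j$-th term of the prediction, including its sign, and let $S_j=\sum_tg_tL_{j,t}$. By convexity and Theorem 1(a), the left side is at most

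$$\sum_j\Big[\sum_tg_t\hat y_{j,t}-\langle U,S_j\rangle\Big].$$

Fix $j$ and drop it from the notation, except in $S_j$. Put $W_t=\operatorname{tr}f(\Theta_t)\ge0$, so that $W_0=0$.

Apply Lemma 5 to $G=\pm M$ with a uniform sign. Since $\ln\cosh M\preceq M^2/2$ and the trace exponential is monotone,

$$\tfrac12(W^++W^-)\le W_{t-1}+\tfrac12\operatorname{tr}M^2=W_{t-1}+\lambda^2\|L_t\|_F^2/b^2 .$$

The function $g\mapsto\operatorname{tr}f(\Theta_{t-1}+gM-M^2/2)$ is convex and $|g_t|\le1$. Therefore

$$W_t\le\tfrac12(W^++W^-)+\tfrac{g_t}2(W^+-W^-).$$

Multiplying by $bw_t/\lambda$ and rearranging gives

$$g_t\hat y_{j,t}\le\frac{bw_t}\lambda(W_{t-1}-W_t)+\lambda b\,w_t\frac{\|L_t\|_F^2}{b^2}.$$

The weights are nonincreasing. By Theorem 1(c), the partial sums of $\|L_t\|_F^2/b^2$ are at most $\kappa_t$. Summation by parts then gives

$$\sum_tg_t\hat y_{j,t}\le-\frac{bw_T}\lambda W_T+\lambda b\sum_tw_t(\kappa_t-\kappa_{t-1}).\tag{6}$$

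Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\Theta_T$. Theorem 1(b) gives $(\lambda/b)\mathcal D(S_j)\preceq\Theta_T+(\lambda^2/2)I$, so $\sigma_i(S_j)\le b\theta_i/\lambda+b\lambda/2$. The rank of $S_j$ is at most $\kappa_T$. By von Neumann's trace inequality and $f\ge0$,

$$-\langle U,S_j\rangle-\frac{bw_T}\lambda W_T\le\sum_{i\le\kappa_T}\Big[\frac{b\lambda}2u_i+\frac b\lambda\big(u_i\theta_i-w_Tf(\theta_i)\big)\Big].\tag{7}$$

For $x\ge0$ and $w>0$,

$$\sup_\theta\{x\theta-wf(\theta)\}=(x+w)\ln(1+x/w)-x\le x\ln(1+x/w).$$

Use this in (7), add (6), and sum over $j$. ∎

We first bound $\zeta$. The vector $\eta$ is sorted, and $\zeta\ge\varphi(\eta_1\mathbf 1_1)=1$. The restriction of $\eta$ to an index block $[2^l,2^{l+1})$ has norm at most $\eta_{2^l}\varphi(\mathbf 1_{2^l})=1$. There are at most $\log_2(2m)$ such blocks, so $\zeta\le\log_2(2m)$.

Now let $\varphi(u)\le1$, so that $\langle\mu,u\rangle\le\psi(\mu)$. Because $\eta$ is sorted, the weights are nonincreasing in $t$, and

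$$\Lambda_1\le\sum_j2^j\sum_{i\le\kappa_{j,T}}\frac{\eta_i}\zeta=\frac{\langle\mu,\eta\rangle}\zeta\le\psi(\mu).\tag{8}$$

Averaging over permutations of the first $k$ coordinates shows that $\varphi((Hu)_k\mathbf 1_k)\le1$. Hence $(Hu)_k\le\eta_k$, and for $i\le k$ we have $u_i\le(k/i)(Hu)_k\le(k/i)\eta_k$. Using $\ln(k/i)\le\sum_{l=i}^k1/l$, we get

$$\sum_{i\le k}u_i\ln\Big(1+\frac{\zeta u_i}{\eta_k}\Big)\le\sum_{i\le k}u_i\Big(\ln2\zeta+\ln\frac ki\Big)\le\ln(2\zeta)\sum_{i\le k}u_i+\sum_{l\le k}(Hu)_l .$$

Take $k=\kappa_{j,T}$, multiply by $2^j$ and sum over $j$:

$$\Lambda_2\le\ln(2\zeta)\langle\mu,u\rangle+\langle\mu,Hu\rangle\le(h+\ln2\zeta)\,\psi(\mu).$$

Lemma 6 now gives

$$R_\varphi(T)\le\Big(\frac92\lambda+\frac{3(h+\ln2\zeta)}\lambda\Big)\psi(\mu).\tag{9}$$

The choice of $\lambda$ and Theorem 1(d) complete the proof. ∎

### 6.3 Proof of Theorem 3

Here $\psi$ is the $\ell_p$ norm. The sequence $N_t$ is nondecreasing, so the weights are admissible. Since $\mu_i=\sum_{j:\kappa_{j,T}\ge i}2^j$, superadditivity of $x^p$ gives $N_T\le\|\mu\|_p$. By convexity of $x^p$,

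$$\Lambda_1=\sum_t\frac{N_t^p-N_{t-1}^p}{pN_t^{p-1}}\le N_T\le\|\mu\|_p .$$

Let $\|u\|_q\le1$, and put $\gamma=1/(2p)$ and $\beta=1-\gamma(p-1)\in[\frac12,1]$. For $x\ge0$ we have $\ln(1+px)\le\ln p+x^\gamma/\gamma$. Therefore

$$\Lambda_2\le\ln p\,\langle\mu,u\rangle+2p\,N_T^{1-\beta}\sum_iu_i^{1+\gamma}\sum_{j:\kappa_{j,T}\ge i}2^{j\beta}.$$

Every $j$ in the inner sum has $2^j\le\mu_i$. That sum is thus at most $\mu_i^\beta/(1-2^{-1/2})\le4\mu_i^\beta$. Since $(1+\gamma)/q+\beta/p=1$, Hölder's inequality gives $\sum_iu_i^{1+\gamma}\mu_i^\beta\le\|\mu\|_p^\beta$. Hence $\Lambda_2\le9p\|\mu\|_p$.

Lemma 6 with $\lambda=\sqrt p$ yields $R_\varphi(T)\le32\sqrt p\,\|\mu\|_p$, and Theorem 1(d) applies. ∎

### 6.4 Proof of Theorem 4

Both parts use the same adversary.

**Lemma 7.** *Let $T\ge1$, and let $v^z$, $z\in\{\pm1\}^T$, be nonnegative vectors with disjoint supports and sum $v\ne0$. If $\psi(v^z)\ge c\,\psi(v)$ for all $z$, then $D(\varphi)\ge c\sqrt T/3$.*

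*Proof.* Scale so that $\psi(v)=1$. Draw independent uniform signs $y_t$, and set

$$\ell_t(\hat y)=|\hat y-y_t|,\qquad X_t=\operatorname{diag}\Big(\sum_{z:\ z_\tau=y_\tau\text{ for all }\tau<t}z_tv^z\Big).$$

We have $\ell_t(\hat y)\ge1-y_t\hat y$. Equality holds for the predictions of every comparator, since $|\langle U,X_t\rangle|\le1$. The sign $y_t$ is independent of $\hat y_t$, so the expected regret is at least $\mathbb E\|\sum_ty_tX_t\|_\psi$. On the support of $v^y$ this sum equals $Tv^y$. Hence some fixed $y$ forces expected regret at least $cT$.

For any fixed $y$, let $\xi_t=\sum_{\tau\le t}\varepsilon_\tau y_\tau$, a simple random walk. The coefficient of $v^z$ in $\sum_t\varepsilon_tX_t$ is $\xi_{t-1}\pm1$, where $t$ is the first index with $z_t\ne y_t$, or $t=T$ if there is none. By Doob's inequality,

$$\operatorname{Rad}_\varphi(T)\le1+\mathbb E\max_{t\le T}|\xi_t|\le3\sqrt T .\qquad∎$$

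**(a)** We use the classical link between Hardy operators and dilations (Boyd, 1969). For sorted $v$, let $v^{[l]}=(v_{2^li})_{i\in[m]}$, where entries of $v$ beyond $m$ are zero. Put

$$\delta_l=\max\{\psi(v^{[l]}):v\text{ sorted},\ \psi(v)=1\}.$$

Then $\delta_0=1$, the sequence $\delta_l$ is nonincreasing and eventually zero, and $\delta_{l+l'}\le\delta_l\delta_{l'}$. Splitting the sum into blocks $[2^li,2^{l+1}i)$ gives

$$(H^\top v)_i=\sum_{k\ge i}\frac{v_k}k\le\sum_{l\ge0}v_{2^li}.$$

For sorted $u$ the vector $Hu$ is sorted, so $\varphi(Hu)=\langle u,H^\top v\rangle$ for some sorted $v$ with $\psi(v)=1$. It follows that

$$h\le\sum_{l\ge0}\delta_l .\tag{10}$$

Let $T\ge0$ be the largest index with $\delta_T>1/2$. Submultiplicativity and (10) give $h\le2(T+1)$.

If $T=0$, then $h\le2$. A single round with a random label gives $D(\varphi)\ge1$, which suffices.

If $T\ge1$, take $v$ attaining $\delta_T$ and split its coordinates into residue classes modulo $2^T$. After sorting, each part dominates $v^{[T]}$ entrywise, so its norm exceeds $1/2$. Lemma 7 gives $D(\varphi)\ge\sqrt T/6\ge\sqrt h/12$, since $h\le4T$.

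**(b)** Let $\varphi$ be dual to the gauge defined on sorted vectors by

$$\psi(v)=\max_k\ k^{-1/2}\sum_{i\le k}v_i .$$

We have $\sum_{i\le k}v_{2^li}\le2^{-l}\sum_{i\le2^lk}v_i$, so $\delta_l\le2^{-l/2}$. By (10), $h\le4$.

Let $T=\lfloor\log_2\log_2(m+1)\rfloor$. For $0\le l<2^T$, consider the vector equal to $2^{-l/2}$ on the indices $[2^l,2^{l+1})$ and zero elsewhere. These $2^T$ vectors have disjoint supports in $[m]$, and each has $\psi$-norm $1$. Their sum is sorted with $i$-th entry at most $\sqrt{2/i}$, so its norm is at most $2\sqrt2<3$. Apply Lemma 7 with $c=1/3$. ∎

### 6.5 Proof of Corollary 1

**(a)** Theorem 2 always gives the factor $O(\sqrt{\log2m})$, and Theorem 3 gives $O(\sqrt p)$ for $1<q<\infty$. For $q=\infty$ we have $h=\zeta=1$. For the lower bound, take $u=\mathbf 1_1$ and $k=\min\{m,\lfloor e^p\rfloor\}$. Then

$$h\ge\frac{\langle Hu,\mathbf 1_k\rangle}{k^{1/p}}\ge\frac{\ln(k+1)}e\ge\frac{\min\{p,\ln(m+1)\}}e,$$

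and Theorem 4(a) applies.

**(b)** Every sorted $u$ in the ball satisfies $Hu\le H\omega$, so $h=\varphi(H\omega)$. Taking $u=\eta_k\mathbf 1_k$ shows that $\eta\le H\omega$, and hence $\zeta\le h$. The bounds of Theorems 2 and 4 therefore match. For $\omega=\mathbf 1_k$,

$$h=1+\sum_{i=k+1}^m\frac1i=\Theta(\log(2m/k)).$$

**(c)** Use the parameters of Theorem 2 for the $\ell_1$ gauge. Then $\lambda^2=\Theta(\log2m)$, all weights are at least $1/(m\log_2(2m))$, and (8) gives $\Lambda_1\le\mu_1$.

Let $\varphi$ be any gauge with $\varphi(\mathbf 1_1)=1$, and let $u$ be sorted with $\varphi(u)\le1$. Then $u_1\le1$ and $\mu_1\le\psi(\mu)$. It follows that $\Lambda_2\le O(\log2m)\langle\mu,u\rangle$. Lemma 6 and Theorem 1(d) give the claim. ∎

## 7 Conclusion and Future Work

For unitarily invariant norms, the best ratio between regret and empirical Rademacher complexity lies between constant multiples of $\sqrt h$ and $\sqrt{h+\log\log4m}$. The upper bound is attained efficiently. For Schatten balls and dual Ky Fan balls, the ratio is determined up to a universal constant.

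Two questions remain. When $h$ is much smaller than $\log\log m$, our bounds can differ by a factor of order $\sqrt{\log\log m}$, and Theorem 4(b) shows that an exact answer needs a second invariant of the norm. Also, our learner sees the instance before predicting, and its guarantee concerns the instances $X_t$. We do not obtain a bound in terms of the gradients $g_tX_t$, nor one for online linear optimization over a general unitarily invariant ball.

## Appendix A. Implementation

**Time and space.** All filters with $2^j>F_t$ are determined by the two matrices $\sum_{\tau\le t}X_\tau X_\tau^\top$ and $\sum_{\tau\le t}X_\tau^\top X_\tau$. Such a filter can therefore be created in the first round in which it is needed. Filters that are no longer live can be deleted, and so can $\Theta_{j,t}$ once $2^{j+1}\le F_t/m^2$. Thus $O(\log2m)$ scales are stored at any time. The scales that are not live contribute a geometric series to $N_t$.

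A pass of Algorithm 1 and an evaluation of $W_j^\pm$ each cost $O(n^3)$. By Lemma 2, a filter makes one pass per round and at most $2m$ further passes in its lifetime. The number of filters ever created is $O(\log(2mF_T/F_1))$. This proves the time and space bounds in Remark 2.

**Estimating $h$.** By (9), it suffices to know $h$ up to a constant. Consider the sorted vectors that are constant on each block $[2^l,2^{l+1})$ and take values in $\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$. There are $O(m^2)$ of them.

Given a sorted $u$ with $u_1=1$, raise each block to its first entry and then round up to this set of values. The result $u'$ satisfies $u_i\le u_i'\le2u_{\lceil i/2\rceil}+1/m$. Hence $Hu'\ge Hu$ and $\varphi(u')\le5\varphi(u)$. The largest ratio $\varphi(Hu')/\varphi(u')$ over these vectors therefore lies in $[h/5,h]$.
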